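# An elementary proof of the maximum principle for continuous-discrete control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Holmåker's necessary conditions for a control system that follows a differential equation and makes finitely many controlled jumps. The hypotheses are his. The dynamics are continuously differentiable in the state, with integrable bounds, the sets of possible jumps are convex, and countably many admissible controls are pointwise dense in the control sets. The cost and the finitely many constraints are $C^1$ functions of the jumps and of the states at the end and jump times. For fixed times, measurability in $t$ is enough. For variable times, which may coincide, the data are also $C^1$ in time and the control set of each stage is constant. The proof minimizes one function on a finite-dimensional cube. It needs no fixed point theorem, separation theorem or chattering lemma, and it does not use Ekeland's principle.

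## 1 Introduction

A continuous-discrete system is steered by a control function $u(t)\in\Omega(t)$ and by parameters $z_k\in Z_k$ that act at switching times $\tau_1,\dots,\tau_r$:

$$\dot x=f(t,x,u(t)),\quad t\ne\tau_k,\qquad\quad \Delta x|_{\tau_k}:=x(\tau_k^+)-x(\tau_k)=J_k(x(\tau_k),z_k).\tag{1.1}$$

For convex jump sets $J_k(x,Z_k)$ and data that are $C^1$ in $x$, Holmåker [10] proved a maximum principle under equality and inequality constraints. His Theorem 3 concerns fixed switching times and his Theorem 4 variable ones. They are Theorems 1 and 2 below, with the same hypotheses and all the conclusions. The multiprocess results of [10] are deduced there from these two theorems and are not repeated here.

The idea is to choose the variations after assuming that the principle fails. Each normalized multiplier then violates the maximum condition by a definite amount on some set of times, and by compactness finitely many such sets serve all multipliers. We vary the controls only inside these sets and minimize a penalty function of the sizes of the variations. The gradient of the penalty supplies a multiplier. Enlarging the variation that belongs to this multiplier lowers the minimum, which is absurd.

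Section 2 contains an integration by parts, Section 3 the minimization, and Section 4 the one perturbation estimate that is needed. Section 5 combines them. Besides basic Lebesgue integration, we take for granted only Gronwall's inequality and the existence and uniqueness of solutions of $\dot x=F(t,x)$ when $F$ is measurable in $t$, $F(\cdot,0)$ is integrable, and $F$ is globally Lipschitz in $x$ with an integrable constant.

The proof in [10] quotes an abstract multiplier rule and a perturbation theorem based on Halkin's chattering lemma [9]. Hybrid problems can also be reduced to the classical maximum principle [5], which must then be proved. The short proofs of that principle known to us use a fixed point theorem (e.g. [2]), auxiliary problems and a passage to the limit [1, 11], or one of the following two methods, which are the closest to ours.

Korytowski [12] and Dmitruk and Osmolovskii [6] apply the smooth Lagrange rule to the widths of a packet of needles. The proof in [6] is for piecewise continuous optimal controls. Remark 4 there explains that smoothness is lost for measurable controls, and suggests, without carrying it out, restricting the needles to sets of approximate continuity. Our needles also lie in measurable sets. However, we need only a lower bound for increments, so no continuity along these sets and no derivative with respect to a width is required.

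The proofs based on Ekeland's principle [8] (see [3, 4]) are the source of our penalty function; for penalties in finite dimensions see McShane [13]. Those proofs need a complete metric space of controls, a linearization at each approximate minimizer, convergence of the linearizations and multipliers, and a selection of Lebesgue points. The prior choice of the variations removes all four steps.

Our covering argument is the contrapositive of the finite intersection argument of Dubovitskii and Milyutin (see [6]). Treating flow and jumps with one measure is familiar from time scales [4]. The convex variation of the jumps is taken from [10]. So is the change of time in Section 5.2, which goes back to [7]; there we only shorten the verification.

## 2 Linear systems and their adjoints

Fix $T_0=\tau_0<\tau_1<\dots<\tau_{r+1}=T_1$ and put $I=[T_0,T_1]$. An *arc* is a function $w$ on $I$ that is absolutely continuous on $[\tau_0,\tau_1]$ and on each $(\tau_k,\tau_{k+1}]$. We write $\|w\|=\sup_I|w|$ and

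$$e(w)=\big(w(\tau_0),w(\tau_1),\Delta w|_{\tau_1},\dots,w(\tau_r),\Delta w|_{\tau_r},w(\tau_{r+1})\big)\in(\mathbb R^n)^{2r+2}.$$

The coordinates of this space are called $(x_0,x_1,y_1,\dots,x_r,y_r,x_{r+1})$.

Let $\mu$ be Lebesgue measure on $I$ plus a unit mass at each of the *atoms* $\tau_0,\dots,\tau_r$. Define $Dw=\dot w$ off the atoms, $Dw(\tau_k)=\Delta w|_{\tau_k}$ for $1\le k\le r$, and $Dw(\tau_0)=w(\tau_0)$. If $\rho,\sigma\in L^1(\mu)$ are non-negative and $\rho(\tau_0)=0$, then

$$|Dw|\le\rho|w|+\sigma\quad\mu\text{-a.e.}\quad\Longrightarrow\quad\|w\|\le\exp\Big(\int\rho\,d\mu\Big)\int\sigma\,d\mu.\tag{2.1}$$

This follows from Gronwall's inequality on the successive intervals, since $|w(\tau_0)|\le\sigma(\tau_0)$ and $|w(\tau_k^+)|\le \exp(\rho(\tau_k))|w(\tau_k)|+\sigma(\tau_k)$.

Let $A\in L^1(\mu)$ be a matrix function with $A(\tau_0)=0$. Let $\Gamma$ be a row vector, with blocks named so that

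$$\Gamma e(w)=\sum_{k=0}^{r+1}G_kw(\tau_k)+\sum_{k=1}^rG_k^+\Delta w|_{\tau_k}.$$

Working backwards from $T_1$, define a row vector arc $\eta$ by

$$\eta(T_1)=G_{r+1},\qquad\dot\eta=-\eta A\ \text{ a.e.},\qquad\Delta\eta|_{\tau_k}=-(\eta(\tau_k^+)+G_k^+)A(\tau_k)-G_k\quad(1\le k\le r).\tag{2.2}$$

Put $\psi=\eta$ off the atoms, $\psi(\tau_k)=\eta(\tau_k^+)+G_k^+$ for $1\le k\le r$, and $\psi(\tau_0)=\eta(\tau_0)+G_0$. The function $\psi$ is bounded and depends linearly on $\Gamma$, so $\|\psi\|\le\text{const}\cdot|\Gamma|$.

**Lemma 1.** *Every arc $w$ satisfies $\Gamma e(w)=\int\psi\,(Dw-Aw)\,d\mu$.*

*Proof.* Off the atoms the integrand is $\frac d{dt}(\eta w)$ a.e. At $\tau_0$ it is $(\eta w)(\tau_0)+G_0w(\tau_0)$. At $\tau_k$, $1\le k\le r$, it is

$$\Delta(\eta w)|_{\tau_k}+G_kw(\tau_k)+G_k^+\Delta w|_{\tau_k},$$

by (2.2) and the identity $\Delta(\eta w)|_{\tau_k}=\eta(\tau_k^+)\Delta w|_{\tau_k}+\Delta\eta|_{\tau_k}w(\tau_k)$. On integration, the terms containing $\eta w$ add up to $(\eta w)(T_1)=G_{r+1}w(T_1)$. ∎

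## 3 An extremal problem on a cube

Let $Q_\varepsilon=[0,\varepsilon]^N$ and $|\beta|_1=\sum_j|\beta_j|$. By $\beta^{j,h}$ we mean $\beta$ with its $j$th coordinate increased by $h$. For $a=(a_{-q},\dots,a_p)$, let $\Lambda(a)$ be the compact set of row vectors $\lambda=(\lambda_{-q},\dots,\lambda_p)$ of Euclidean norm 1 such that

$$\lambda_i\le0\quad(i\le0),\qquad\lambda_ia_i=0\quad(i<0).$$

**Lemma 2.** *Let $\gamma=(\gamma_{-q},\dots,\gamma_p)$ be Lipschitz on $Q_\varepsilon$. Suppose that $\beta=0$ minimizes $\gamma_0$ subject to $\gamma_i=0$ $(i>0)$ and $\gamma_i\le0$ $(i<0)$, and that each inequality constraint that is strict at $0$ is strict on all of $Q_\varepsilon$. Then for every $\delta>0$ there are $\beta\in[0,\varepsilon)^N$ and $\lambda\in\Lambda(\gamma(0))$ such that*

$$\limsup_{h\to0^+}\frac{\lambda[\gamma(\beta^{j,h})-\gamma(\beta)]}h\le\delta,\qquad j=1,\dots,N.\tag{3.1}$$

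*Proof.* Define a vector $R(a)$ by

$$R_0(a)=\max\{a_0-\gamma_0(0)+\delta\varepsilon/2,\,0\},\qquad R_i(a)=\max\{a_i,0\}\ \ (i<0),\qquad R_i(a)=a_i\ \ (i>0).$$

The function $|R|^2$ is $C^1$ with gradient $2R$. Let $\beta$ be a minimum point on $Q_\varepsilon$ of

$$\Phi(\beta)=|R(\gamma(\beta))|+\delta|\beta|_1.$$

Since $\Phi(0)=\delta\varepsilon/2$, we have $|\beta|_1\le\varepsilon/2$. Optimality of $0$ gives $R(\gamma(\beta))\ne0$. Hence $|R|$ is differentiable at $\gamma(\beta)$ with gradient $-\lambda$, where $\lambda=-R(\gamma(\beta))/|R(\gamma(\beta))|$ belongs to $\Lambda(\gamma(0))$. As $\gamma$ is Lipschitz,

$$0\le\Phi(\beta^{j,h})-\Phi(\beta)=-\lambda[\gamma(\beta^{j,h})-\gamma(\beta)]+\delta h+o(h).\qquad∎$$

## 4 A perturbation estimate

Following [10], let $\mathcal F$ be the class of functions $F(t,x)$ that are measurable in $t$ and $C^1$ in $x$, and for which $|F|+|\partial F/\partial x|$ has an integrable majorant in $t$ whenever $x$ is confined to a compact set. The set $\mathcal U$ of admissible controls consists of the measurable $u$ such that $u(t)\in\Omega(t)\subseteq\mathbb R^m$ for all $t\in I$ and $(t,x)\mapsto f(t,x,u(t))$ is in $\mathcal F$.

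**Assumption 1.**

(i) The map $f:I\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ has a derivative $\partial f/\partial x$. Both are measurable in $t$ and separately continuous in $x$ and $u$.

(ii) The sets $\Omega(t)$ are non-empty, and some sequence in $\mathcal U$ has values dense in $\Omega(t)$ at every $t$.

(iii) Each $J_k(\cdot,z)$, $z\in Z_k$, is $C^1$, and each $J_k(x,Z_k)$ is convex.

A choice of $u\in\mathcal U$, $z_k\in Z_k$ and $\xi\in\mathbb R^n$ defines an *admissible field*

$$F(t,x)=f(t,x,u(t))\ \text{ off the atoms},\qquad F(\tau_k,x)=J_k(x,z_k)\ \ (1\le k\le r),\qquad F(\tau_0,x)=\xi.$$

The *trajectories* of (1.1) are exactly the arcs that satisfy $Dx=F(t,x)$ $\mu$-a.e. for some admissible field $F$.

Fix a trajectory $x_0$ with field $F_0$, and a $C^1$ map $g=(g_{-q},\dots,g_p)$ on $(\mathbb R^n)^{2r+2}$. Put $e_0=e(x_0)$. For a row vector $\lambda$, let $\eta_\lambda$ and $\psi_\lambda$ be the functions of Section 2 for

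$$A(t)=\frac{\partial F_0}{\partial x}(t,x_0(t)),\qquad\Gamma=\lambda g'(e_0).$$

Let $B$ be a closed ball containing all points within distance 1 of $x_0(I)$. A *variation* is a pair $(V,E)$ such that

- $V=F-F_0$ for an admissible field $F$;
- $E$ is a single atom, or a set of positive measure containing no atom;
- $V$ and $\partial V/\partial x$ are bounded on $E\times B$.

Its *gain* is

$$a(\lambda;V,E)=\inf_{t\in E}\psi_\lambda(t)V(t,x_0(t)).$$

The gain is continuous in $\lambda$, because $\|\psi_\lambda-\psi_{\lambda'}\|\le\text{const}\cdot|\lambda-\lambda'|$.

**Lemma 3.** *Let $(V_j,E_j)$, $j=1,\dots,N$, be variations, and let those $E_j$ that are not atoms be pairwise disjoint. For all small $\varepsilon>0$ there are trajectories $x_\beta$, $\beta\in Q_\varepsilon$, equal to $x_0$ for $\beta=0$, with*

$$\|x_{\beta'}-x_\beta\|\le C|\beta'-\beta|_1,\tag{4.1}$$

*and such that $\gamma(\beta)=g(e(x_\beta))$ satisfies*

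$$\lambda[\gamma(\beta^{j,h})-\gamma(\beta)]\ge h\,[a(\lambda;V_j,E_j)-\kappa(\varepsilon)]\tag{4.2}$$

*whenever $|\lambda|=1$, $h>0$ and $\beta,\beta^{j,h}\in Q_\varepsilon$. Here $C$ is independent of $\varepsilon$, and $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Take $\varepsilon\le\min\{1/N,\mu(E_1),\dots,\mu(E_N)\}$, and let $0\le b\le\varepsilon$. If $E_j$ is an atom, put $\theta_j^b=b\chi_{E_j}$. Otherwise let $\theta_j^b$ be the characteristic function of $E_j\cap[T_0,t]$, where $t$ is the first time at which this set has measure $b$. In both cases $\theta_j^b$ is non-decreasing in $b$ and $\int\theta_j^b\,d\mu=b$. Set

$$F_\beta(t,x)=F_0(t,x)+\sum_j\theta_j^{\beta_j}(t)V_j(t,x).$$

Every solution of $Dx=F_\beta(t,x)$ is a trajectory. Indeed, off the atoms $F_\beta$ comes from a control pieced together from finitely many members of $\mathcal U$, and such a control is in $\mathcal U$. The jump at $\tau_k$ is a convex combination of points of $J_k(x(\tau_k),Z_k)$, so it lies in that set.

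Let $L$ bound $|V_j|$ and $|\partial V_j/\partial x|$ on $E_j\times B$ for all $j$, and put $\rho_0(t)=\max_{x\in B}|\frac{\partial F_0}{\partial x}(t,x)|$. Let $P$ be the nearest point projection onto $B$. Then $F_\beta(t,Px)$ is globally Lipschitz in $x$, with constant $\rho_0(t)+L$ for $t\ne\tau_0$ and constant $0$ at $\tau_0$. Solving interval by interval, we get a unique arc $x_\beta$ with $Dx_\beta=F_\beta(t,Px_\beta)$. For $\beta=0$ it is $x_0$. Applying (2.1) to $x_{\beta'}-x_\beta$, with $\sigma=L\sum_j|\theta_j^{\beta_j'}-\theta_j^{\beta_j}|$, gives (4.1). In particular $\|x_\beta-x_0\|\le CN\varepsilon$. Once $CN\varepsilon\le1$, the projection has no effect and $x_\beta$ is a trajectory.

Now put $\beta'=\beta^{j,h}$, $w=x_{\beta'}-x_\beta$ and $\theta=\theta_j^{\beta_j+h}-\theta_j^{\beta_j}$. Then $\|w\|\le Ch$, and $\theta$ is non-negative, vanishes outside $E_j$ and has integral $h$. We have, $\mu$-a.e.,

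$$\begin{aligned}Dw-Aw-\theta V_j(t,x_0)={}&[F_0(t,x_{\beta'})-F_0(t,x_\beta)-Aw]\\&+\sum_i\theta_i^{\beta_i}[V_i(t,x_{\beta'})-V_i(t,x_\beta)]+\theta\,[V_j(t,x_{\beta'})-V_j(t,x_0)].\end{aligned}$$

The second and third terms on the right each have $L^1(\mu)$-norm at most $LCN\varepsilon h$. The first has norm at most $Ch\int\omega_\varepsilon\,d\mu$, where

$$\omega_\varepsilon(t)=\max_{|y|\le CN\varepsilon}\Big|\frac{\partial F_0}{\partial x}(t,x_0(t)+y)-A(t)\Big|\le2\rho_0(t).$$

By dominated convergence, $\int\omega_\varepsilon\,d\mu\to0$ as $\varepsilon\to0$. The continuity of $g'$ and Lemma 1 now give

$$\lambda[\gamma(\beta')-\gamma(\beta)]=\lambda g'(e_0)e(w)+h\,o(1)=\int\theta\,\psi_\lambda V_j(t,x_0)\,d\mu+h\,o(1),$$

where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $\beta$, $j$, $h$ and $|\lambda|=1$. The last integral is at least $h\,a(\lambda;V_j,E_j)$. ∎

## 5 The continuous-discrete maximum principle

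### 5.1 Fixed switching times

Let Assumption 1 hold and let $g$ be $C^1$. The problem is to minimize $g_0(e(x))$ over the trajectories of (1.1) that satisfy

$$g_i(e(x))=0\quad(1\le i\le p),\qquad g_i(e(x))\le0\quad(-q\le i\le-1).\tag{5.1}$$

Let $x_0$ be optimal, with control $u_0$, parameters $z_{0,k}$ and field $F_0$. Put $\Lambda=\Lambda(g(e_0))$. We claim that there is a $\lambda\in\Lambda$ such that

$$\psi_\lambda(t)\,[F(t,x_0(t))-F_0(t,x_0(t))]\le0\quad\mu\text{-a.e.},\quad\text{for every admissible field }F.\tag{5.2}$$

Suppose not. Then for each $\lambda\in\Lambda$ there is a $V=F-F_0$ with $\psi_\lambda(t)V(t,x_0(t))>0$ on a set of positive $\mu$-measure. If this set contains an atom, let $E$ be that atom. Otherwise let $E$ be the set of $t$ where

$$\psi_\lambda(t)V(t,x_0(t))\ge1/L\quad\text{and}\quad\max_{x\in B}\big(|V|+|\partial V/\partial x|\big)(t,x)\le L,$$

with $L$ so large that $\mu(E)>0$. In either case $(V,E)$ is a variation with $a(\lambda;V,E)>0$.

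Gains are continuous and $\Lambda$ is compact. Hence there are variations $(V_j,E_j)$, $j=1,\dots,N$, and a $\delta>0$ such that

$$\max_ja(\lambda;V_j,E_j)\ge3\delta\quad\text{for all }\lambda\in\Lambda.\tag{5.3}$$

Shrinking a set cannot lower its gain. We may therefore make the $E_j$ that are not atoms disjoint: replace each in turn by a subset of measure $c/N$ that avoids the subsets already chosen, where $c$ is the least of the original measures.

Apply Lemma 3 with $\varepsilon$ so small that $\kappa(\varepsilon)\le\delta$ and that the inequality constraints that are strict at $x_0$ are strict at every $x_\beta$. Since the $x_\beta$ are trajectories, $\gamma$ satisfies the hypotheses of Lemma 2. We obtain $\beta$ and $\lambda\in\Lambda$ for which (3.1) holds. But by (4.2) and (5.3), one of the quotients in (3.1) is at least $2\delta$ for all small $h$. This contradiction proves (5.2).

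It remains to read (5.2) at the three kinds of points. At $\tau_0$ the value $\xi$ is arbitrary, so $\psi_\lambda(\tau_0)=0$. At $\tau_k$, $1\le k\le r$, the parameter $z_{0,k}$ maximizes $\psi_\lambda(\tau_k)J_k(x_0(\tau_k),\cdot)$. Off the atoms, use the countably many controls of Assumption 1(ii) and discard the union of their exceptional null sets. By density and continuity in $u$, the value $u_0(t)$ maximizes $\eta_\lambda(t)f(t,x_0(t),\cdot)$ over $\Omega(t)$ at every remaining $t$. Together with (2.2), this proves the following result, with $\eta=\eta_\lambda$.

**Theorem 1.** *Let Assumption 1 hold, let $g$ be $C^1$, and let $x_0$, with $u_0$ and $z_{0,1},\dots,z_{0,r}$, minimize $g_0(e(x))$ subject to (1.1) and (5.1). Then there are a vector $\lambda\ne0$, with $\lambda_i\le0$ for $i\le0$ and $\lambda_ig_i(e_0)=0$ for $i<0$, and a row vector arc $\eta$ with the following properties. Put $G=\sum_i\lambda_ig_i$ and $H(t,x,u)=\eta(t)f(t,x,u)$. Almost everywhere on $I$,*

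$$\dot\eta(t)=-\frac{\partial H}{\partial x}(t,x_0(t),u_0(t)),\qquad H(t,x_0(t),u_0(t))=\max_{u\in\Omega(t)}H(t,x_0(t),u).$$

*At the ends,*

$$\eta(T_0)=-\frac{\partial G}{\partial x_0}(e_0),\qquad\eta(T_1)=\frac{\partial G}{\partial x_{r+1}}(e_0).$$

*For $k=1,\dots,r$, with $\pi_k=\eta(\tau_k^+)+\frac{\partial G}{\partial y_k}(e_0)$,*

$$\Delta\eta|_{\tau_k}=-\pi_k\frac{\partial J_k}{\partial x}(x_0(\tau_k),z_{0,k})-\frac{\partial G}{\partial x_k}(e_0),\qquad\pi_kJ_k(x_0(\tau_k),z_{0,k})=\max_{z\in Z_k}\pi_kJ_k(x_0(\tau_k),z).$$

*Remark.* As noted in [10], the equation and the dimension of the control may change at the switching times. This is because $f$ need only be measurable in $t$, and control vectors can be padded with zeros.

### 5.2 Variable switching times

The times $\bar\tau=(\tau_0,\dots,\tau_{r+1})$ are now chosen as well, subject to $\tau_0\le\dots\le\tau_{r+1}$. Write $\hat x=(\tau,x)$ and $I_k=(\tau_{k-1},\tau_k]$. The system is

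$$\dot x=f_k(t,x,u_k(t))\ \text{ on }I_k\quad(1\le k\le r+1),\qquad\Delta x|_{\tau_k}=J_k(\tau_k,x(\tau_k),z_k)\quad(1\le k\le r).\tag{5.4}$$

**Assumption 2.** Each $f_k(\hat x,u)$ is $C^1$ in $\hat x\in\mathbb R^{1+n}$, and $f_k$ and $\partial f_k/\partial\hat x$ are continuous in $u\in\mathbb R^{m_k}$. The sets $\Omega_k\subseteq\mathbb R^{m_k}$ are fixed and non-empty. Each $J_k(\cdot,z)$, $z\in Z_k$, is $C^1$ in $\hat x$, and each $J_k(\hat x,Z_k)$ is convex. The functions $g_i(\bar\tau,e)$ are $C^1$.

A control $u_k:I_k\to\Omega_k$ is admissible if it is measurable and $(t,\hat x)\mapsto f_k(\hat x,u_k(t))$ is in $\mathcal F$ on $I_k$. A trajectory consists of $r+1$ absolutely continuous pieces, the $k$th defined on $[\tau_{k-1},\tau_k]$. The end values of this piece are written $x(\tau_{k-1}^+)$ and $x(\tau_k)$, and $x(\tau_0)$ means $x(\tau_0^+)$. If $\tau_{k-1}=\tau_k$, the piece is a single point and its two end values agree. The same conventions apply to adjoint functions.

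We minimize $g_0(\bar\tau,e(x))$ subject to (5.4), $g_i=0$ for $i>0$, and $g_i\le0$ for $i<0$. Let $\bar\tau_0=(\tau_{0,k})$, $u_{0,k}$, $z_{0,k}$, $x_0$ be optimal. Put $e_0=(\bar\tau_0,e(x_0))$, $I_{0,k}=(\tau_{0,k-1},\tau_{0,k}]$ and $v_k=\tau_{0,k}-\tau_{0,k-1}$. For $f_k$ and its derivatives, we abbreviate the argument $(s,x_0(s),u_{0,k}(t))$ to $\langle s,t\rangle$. Derivatives with respect to $\hat x_k$ are those with respect to $(\tau_k,x_k)$.

**Theorem 2.** *Under Assumption 2 there are a vector $\lambda\neq0$, with $\lambda_i\le0$ for $i\le0$ and $\lambda_ig_i(e_0)=0$ for $i<0$, and a function $\hat\eta=(\eta_0,\eta)$ with $r+1$ absolutely continuous pieces, such that the following holds with*

$$G=\sum_i\lambda_ig_i,\qquad M_k(t)=\sup_{u\in\Omega_k}\eta(t)f_k(t,x_0(t),u).$$

*(a) For every $k$, including those with $v_k=0$, we have $\eta_0+M_k\le0$ on all of $[\tau_{0,k-1},\tau_{0,k}]$.*

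*(b) If $v_k>0$, then almost everywhere on $I_{0,k}$*

$$\dot{\hat\eta}(t)=-\eta(t)\frac{\partial f_k}{\partial\hat x}\langle t,t\rangle,\qquad\eta(t)f_k\langle t,t\rangle=M_k(t)=-\eta_0(t).$$

*(c) At the ends, $\hat\eta(\tau_{0,0})=-\frac{\partial G}{\partial\hat x_0}(e_0)$ and $\hat\eta(\tau_{0,r+1})=\frac{\partial G}{\partial\hat x_{r+1}}(e_0)$. For $k=1,\dots,r$, with $\pi_k=\eta(\tau_{0,k}^+)+\frac{\partial G}{\partial y_k}(e_0)$,*

$$\Delta\hat\eta|_{\tau_{0,k}}=-\pi_k\frac{\partial J_k}{\partial\hat x}(\tau_{0,k},x_0(\tau_{0,k}),z_{0,k})-\frac{\partial G}{\partial\hat x_k}(e_0),$$

*and $z_{0,k}$ maximizes $\pi_kJ_k(\tau_{0,k},x_0(\tau_{0,k}),\cdot)$ over $Z_k$.*

*(d) Suppose that $v_k>0$ and that, for some $\rho_1,\rho_2\in L^1(I_{0,k})$,*

$$\Big|\frac{\partial f_k}{\partial x}\langle s,t\rangle\,f_k\langle s,t'\rangle\Big|\le\rho_1(t)+\rho_2(t')\quad\text{for all }s,t,t'\in I_{0,k}.\tag{5.5}$$

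*Then $\eta_0+M_k=0$ on all of $[\tau_{0,k-1},\tau_{0,k}]$.*

*Proof.* Consider on $[0,r+1]$ the system with state $(\tau,\tilde x)$ and control $(v,\tilde u)$ given by

$$\frac d{ds}(\tau,\tilde x)=v\cdot\big(1,f_k(\tau,\tilde x,\tilde u)\big),\qquad(v,\tilde u)\in[0,\infty)\times\Omega_k,\qquad s\in(k-1,k],\tag{5.6}$$

with jumps $(0,J_k(\tau,\tilde x,z_k))$ at $s=1,\dots,r$. The functions $g_i$ are evaluated at $(\tau(0),\dots,\tau(r+1),e(\tilde x))$. Assumption 1 holds. For part (ii), use controls that are constant on each $(k-1,k]$, with values in countable dense sets.

The optimal process gives a process of (5.6) by the affine substitution

$$t=\tau_{0,k-1}+v_k(s-k+1),\qquad s\in(k-1,k].\tag{5.7}$$

Its control is $v=v_k$ and $\tilde u_0(s)=u_{0,k}(t)$. If $v_k=0$, we take any constant in $\Omega_k$ for $\tilde u_0$. To see that this process is optimal, we show that every process of (5.6) yields a process of (5.4) with the same arguments of $g$.

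Given a process of (5.6), put $\tau_k=\tau(k)$. If $\tau_{k-1}=\tau_k$, then $v=0$ a.e. on $(k-1,k]$ and $\tilde x$ is constant there, as required. Otherwise define, for $t\in I_k$,

$$\sigma(t)=\min\{s:\tau(s)=t\}\in(k-1,k],\qquad x=\tilde x\circ\sigma,\qquad u_k=\tilde u\circ\sigma.$$

We have $\sigma(t)\le s$ exactly when $t\le\tau(s)$, so $\sigma$ carries Lebesgue measure on $I_k$ to the measure $v\,ds$. In particular, preimages of null sets are null. Thus $\varphi\circ\sigma$ is measurable whenever $\varphi$ is. If moreover $v\varphi$ is integrable, then so is $\varphi\circ\sigma$, and

$$\int_{\tau_{k-1}}^t\varphi(\sigma(t'))\,dt'=\int_{k-1}^{\sigma(t)}v\varphi\,ds.$$

The choice $\varphi(s)=\max_{\hat x\in K}(|f_k|+|\partial f_k/\partial\hat x|)(\hat x,\tilde u(s))$, with $K$ compact, shows that $u_k$ is admissible. The choice $\varphi=f_k(\tau,\tilde x,\tilde u)$ shows that $x$ solves the differential equation in (5.4) with initial value $\tilde x((k-1)^+)$. Also $x(\tau_k)=\tilde x(k)$, because $v=0$ a.e. on $[\sigma(\tau_k),k]$. The end values and jumps therefore agree.

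Theorem 1 now gives $\lambda$ and an arc $\hat\eta=(\eta_0,\eta)$ on $[0,r+1]$ with $d\hat\eta/ds=-v_k\,\eta\,\partial f_k/\partial\hat x$ a.e. on $(k-1,k]$. This arc is constant on $(k-1,k]$ when $v_k=0$, so (5.7) turns each piece into a function of $t$. The adjoint equation in (b) follows. So does (c), since the first component of each jump is zero.

Put $h_k(t,u)=\eta_0(t)+\eta(t)f_k(t,x_0(t),u)$. For almost every $s\in(k-1,k]$, with $t$ given by (5.7), the maximum condition reads

$$v\,h_k(t,u)\le v_k\,h_k(t,\tilde u_0(s))\quad\text{for all }v\ge0,\ u\in\Omega_k.$$

Letting $v\to\infty$ gives $h_k(t,u)\le0$, and continuity in $t$ gives (a). If $v_k>0$, taking $v=0$ then gives $h_k(t,u_{0,k}(t))=0$ a.e. This completes (b).

Finally assume (5.5). For fixed $t\in I_{0,k}$, the function $s\mapsto h_k(s,u_{0,k}(t))$ is absolutely continuous on $[\tau_{0,k-1},\tau_{0,k}]$. Its derivative is, almost everywhere,

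$$\dot\eta_0(s)+\eta(s)\Big[\frac{\partial f_k}{\partial\tau}\langle s,t\rangle+\frac{\partial f_k}{\partial x}\langle s,t\rangle f_k\langle s,s\rangle-\frac{\partial f_k}{\partial x}\langle s,s\rangle f_k\langle s,t\rangle\Big].$$

By (5.5) and the admissibility of $u_{0,k}$, its absolute value is at most $\rho(s)+\rho(t)$ for one integrable $\rho\ge0$. Let $t'\in[\tau_{0,k-1},\tau_{0,k}]$, and let $S$ be a subinterval of length $\varepsilon$ containing $t'$. For almost every $t\in S$ we have $h_k(t,u_{0,k}(t))=0$, and hence

$$\eta_0(t')+M_k(t')\ge h_k(t',u_{0,k}(t))\ge-\int_S\rho(s)\,ds-\varepsilon\rho(t).$$

Averaging over $t\in S$ gives $\eta_0(t')+M_k(t')\ge-2\int_S\rho\,ds$. Letting $\varepsilon\to0$ and using (a), we obtain (d). ∎
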